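# MINIMAX-BIAS ESTIMATES OF MULTIPLE REGRESSION FOR UNIFORM ERRORS AND ARBITRARY CARRIERS

Claude

*Autonomous unpublished manuscript*

Maronna and Yohai (1993) gave a lower bound for the maximum bias of an equivariant regression estimate in an $\varepsilon$-contamination neighborhood. Their projection estimates come within about twice this bound. We study whether the bound itself can be attained.

For errors uniform on a known interval and any given $\varepsilon<1/2$, we construct a regression and affine equivariant estimate that attains it in every dimension. The same estimate is minimax for all norms and all carrier distributions for which the bound is finite. A finite-sample version is also given.

Some restriction on the errors is necessary. With Laplace errors and a spherical distribution of two carriers, every such equivariant estimate exceeds the bound by more than 5% when $\varepsilon$ is small. The restriction disappears if the fit may be nonlinear and randomized. For continuous errors with median zero and carriers in general position, weighted medians of elemental fits meet the bound on the probability scale, without knowledge of $\varepsilon$ or of the error law. The case of linear fits with normal errors is not settled here.

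*Key words and phrases.* Minimax bias, regression, contamination, median of slopes.

## 1. Introduction

Huber (1964) showed that the median has the smallest maximum bias among equivariant location estimates at a symmetric unimodal model. Martin, Yohai and Zamar (1989) proved the same for the median of the slopes, in regression through the origin with one carrier.

With $p\ge2$ carriers, the literature has followed two main lines.

1. *Exact solutions within a class.* Minimax estimates are known among M- and GM-estimates [Martin, Yohai and Zamar (1989)] and among residual admissible estimates [Yohai and Zamar (1993)].
2. *Solutions up to a constant.* Donoho and Liu (1988) and He and Simpson (1993) compared minimum distance estimates with two-point lower bounds. Maronna and Yohai (1993) showed that no equivariant estimate improves on the median of the slopes in the least favorable direction. They also introduced the projection estimates, whose bias is at most about twice this bound for small $\varepsilon$. Later work includes Zuo (2018) on projection estimates, and Rousseeuw and Hubert (1999) and Gao (2020) on regression depth.

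We know of no published equivariant estimate that attains the Maronna–Yohai bound for $p\ge2$ and general carriers. There are two difficulties. The bound compares only two models, whereas a contaminated distribution may be compatible with many. Moreover, affine equivariance forces these models to have different carrier distributions, so that each measures bias in its own norm.

For uniform errors we overcome both difficulties. Every compatible model determines a set of acceptable coefficient vectors, and we prove that the convex hulls of all these sets have a common point. Any such point is a minimax estimate. The proof uses a matrix game whose entries are the distances between the models, each measured from the viewpoint of one of them. If the hulls did not meet, an optimal strategy of this game would produce disjoint sets of total probability greater than one.

The estimate requires $\varepsilon$ and the error scale to be known, and we make no claim about its computational cost. The error law enters through a single lemma on the real line. We have not been able to prove that lemma for normal errors.

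Section 2 gives the model and the lower bound. Section 3 defines the estimate and proves that it is minimax, and Section 4 treats finite samples. Section 5 shows that the bound is unattainable at a Laplace model. Section 6 treats nonlinear fits. The Appendix contains two lemmas.

## 2. Target model and the lower bound

The target model is

$$y=\alpha_0'x+u, \tag{2.1}$$

where $x\in\mathbb R^p$ has distribution $G_0$, and $u$ is independent of $x$ with distribution $F_0$. One coordinate of $x$ may be constant. Until Section 6, $F_0$ has a symmetric density that is nonincreasing in $|u|$.

Write $P_{\alpha,G}$ for the law of $(y,x)$ with coefficients $\alpha$ and carrier distribution $G$, and put $H_0=P_{\alpha_0,G_0}$. For $0<\varepsilon<1/2$, the contamination neighborhood $\mathscr V_{H_0,\varepsilon}$ consists of all distributions $H\ge(1-\varepsilon)H_0$. Given a norm on $\mathbb R^p$, the maximum bias of a functional $T$ is

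$$\beta(T,H_0,\varepsilon)=\sup\{\|T(H)-\alpha_0\|:H\in\mathscr V_{H_0,\varepsilon}\}.$$

The norm may depend on $G_0$, as it does in the usual invariant definition. We call $T$ *regression and affine equivariant* if

$$T(\mathscr L(y+t'x,Rx))=R'^{-1}\big(T(\mathscr L(y,x))+t\big)$$

for all $t\in\mathbb R^p$ and all nonsingular $R$.

Put $\Delta=\varepsilon/(1-\varepsilon)$ and $\psi(v)=2F_0(v)-1$, and define

$$C(G,\Delta)=\{t\in\mathbb R^p:E_G\psi(|t'x|)\le\Delta\},\qquad B(G,\Delta)=\sup_{t\in C(G,\Delta)}\|t\|. \tag{2.2}$$

The set $C(G,\Delta)$ is a closed, symmetric, star-shaped neighborhood of $0$. It need not be convex. By Fatou's lemma, it is bounded if $G(\lambda'x\ne0)>\Delta$ for every $\lambda\neq0$.

Suppose that $G_0(\lambda'x=0)=0$ for all $\lambda\ne0$, and let $J_\lambda$ be the distribution function of $u/\lambda'x$. For $r\ge0$ we have $2J_\lambda(r)-1=E\psi(r|\lambda'x|)$. Hence

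$$B(G_0,\Delta)=\sup_{\|\lambda\|=1}J_\lambda^{-1}\left(\frac1{2(1-\varepsilon)}\right),$$

which is the bound in Theorem 3.5 of Maronna and Yohai (1993). We recall their argument in the form needed for arbitrary $G_0$.

**LEMMA 2.1.** *Every regression equivariant $T$ satisfies $\beta(T,H_0,\varepsilon)\ge B(G_0,\Delta)$.*

PROOF. Let $t\in C(G_0,\Delta)$. Take the densities of $P_{\alpha_0,G_0}$ and $P_{\alpha_0+2t,G_0}$ with respect to $dy\,dG_0$. Their maximum has integral

$$1+E\psi(|t'x|)\le1/(1-\varepsilon).$$

Some $H$ therefore lies in the neighborhoods of both models. By equivariance, $T(H)$ is within $\beta(T,H_0,\varepsilon)$ of both $\alpha_0$ and $\alpha_0+2t$. Thus $\beta(T,H_0,\varepsilon)\ge\|t\|$. □

## 3. Regression estimates based on convex hulls

In this section and the next, $F_0$ is uniform on a known symmetric interval. We take it to be $[-1,1]$, so that $\psi(v)=\min(v,1)$ for $v\ge0$.

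### 3.1. Definition of hull estimates

Let $\mathscr W$ be the class of Boolean combinations of at most $L$ half-spaces of $\mathbb R^{p+1}$, where $L=L(p)\ge4$ is given by Lemma A.1(b). This class is invariant under nonsingular affine maps and has finite Vapnik–Chervonenkis (VC) dimension.

Fix a tolerance $\delta\ge0$, and put $\Delta_\delta=\Delta+(p+1)\delta$. A pair $(\alpha,G)$ is *compatible* with a distribution $H$ if $C(G,\Delta_\delta)$ is bounded and

$$P_{\alpha,G}(W)\le(1+\Delta)H(W)+\delta\qquad\text{for all }W\in\mathscr W. \tag{3.1}$$

For every $H$ with at least one compatible pair, define

$$\mathscr A_\delta(H)=\bigcap_{(\alpha,G)\text{ compatible with }H}\big(\alpha+\operatorname{conv}C(G,\Delta_\delta)\big). \tag{3.2}$$

This set is compact and convex, and Theorem 3.1 shows that it is nonempty. The *hull estimate* $T_\delta(H)$ is its centroid, taken within its affine hull. The case $\delta=0$ gives the asymptotic functional, and $\delta>0$ will be used for samples.

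The transformation $(y,x)\mapsto(y+t'x,Rx)$ preserves compatibility. It sends $\alpha$ to $R'^{-1}(\alpha+t)$ and $C$ to $R'^{-1}C$. Hence the domain of $T_\delta$ is invariant, and $T_\delta$ is regression and affine equivariant. No norm or scatter estimate enters its definition.

### 3.2. Maximum bias of hull estimates

**THEOREM 3.1.** *Let $F_0$ be uniform on $[-1,1]$. If $H$ has a compatible pair, then $\mathscr A_\delta(H)$ is nonempty.*

PROOF. By Helly's theorem for compact convex sets, it suffices to treat $m\le p+1$ compatible pairs $(\alpha_i,G_i)$. Put $C_i=C(G_i,\Delta_\delta)$ and

$$N_{ij}=\inf\{s>0:\alpha_j-\alpha_i\in sC_i\}.$$

These numbers are finite. Since $C_i$ is compact, $\alpha_j-\alpha_i=N_{ij}c_{ij}$ for some $c_{ij}\in C_i$. The matrix $N$ is in general not symmetric.

By the minimax theorem for matrix games, one of the following holds:

(i) there is a probability vector $\nu$ with $\sum_jN_{ij}\nu_j\le1$ for all $i$;

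(ii) there is a probability vector $\mu$ with $s_j:=\sum_i\mu_iN_{ij}>1$ for all $j$.

In case (i), put $t=\sum_j\nu_j\alpha_j$. Since $0\in C_i$,

$$t-\alpha_i=\sum_j\nu_jN_{ij}c_{ij}\in\operatorname{conv}C_i\qquad\text{for every }i,$$

and $t$ is the required common point.

We show that case (ii) is impossible. Define

$$q_{ij}=\frac{\mu_iN_{ij}}{s_j},\qquad r_{ij}=\frac{s_j}{N_{ij}},$$

with $r_{ij}=0$ when $N_{ij}=0$. Then

$$\sum_iq_{ij}=1,\qquad q_{ij}r_{ij}\le\mu_i. \tag{3.3}$$

If $q_{ij}>0$, then $r_{ij}N_{ij}=s_j>1$, so that $r_{ij}(\alpha_j-\alpha_i)\notin C_i$. In other words,

$$E_{G_i}\psi\big(r_{ij}|(\alpha_i-\alpha_j)'x|\big)>\Delta_\delta\qquad\text{whenever }q_{ij}>0. \tag{3.4}$$

By (3.3) and Lemma A.1, there are disjoint sets $W_1,\dots,W_m\in\mathscr W$ such that, for every $x$,

$$P_{\alpha_i,G_i}(W_i\mid x)=\mu_i+\sum_j\mu_jq_{ij}\,\psi\big(r_{ij}|(\alpha_i-\alpha_j)'x|\big).$$

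Integrate the $i$th identity with respect to $G_i$ and sum over $i$. Since $\sum_{i,j}\mu_jq_{ij}=1$, (3.4) gives

$$\sum_iP_{\alpha_i,G_i}(W_i)>1+\Delta_\delta.$$

On the other hand, (3.1) and disjointness give

$$\sum_iP_{\alpha_i,G_i}(W_i)\le(1+\Delta)\sum_iH(W_i)+m\delta\le1+\Delta_\delta.$$

This is a contradiction. □

The next theorem is the main result.

**THEOREM 3.2.** *Let $F_0$ be uniform on $[-1,1]$, let $p\ge1$, and let $0<\varepsilon<1/2$. For every $G_0$ such that $C(G_0,\Delta)$ is bounded, and for every norm, the hull estimate $T_0$ constructed for this $\varepsilon$ satisfies*

$$\beta(T_0,H_0,\varepsilon)=B(G_0,\Delta).$$

*It is therefore minimax among all regression equivariant estimates, including those that are allowed to depend on $G_0$ and on the norm.*

PROOF. If $H\in\mathscr V_{H_0,\varepsilon}$, then $H_0\le(1+\Delta)H$, so $(\alpha_0,G_0)$ is compatible with $H$. By Theorem 3.1, $T_0(H)$ is defined and

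$$T_0(H)-\alpha_0\in\operatorname{conv}C(G_0,\Delta). \tag{3.5}$$

A norm has the same supremum over a set as over its convex hull. Hence $\beta(T_0,H_0,\varepsilon)\le B(G_0,\Delta)$, and Lemma 2.1 gives the reverse inequality. □

REMARK 3.1. If $C(G_0,\Delta)$ is unbounded, every regression equivariant estimate has infinite maximum bias. If it is bounded, the proof applies to seminorms as well, so $T_0$ is simultaneously minimax for every coefficient and every contrast. No moments or symmetry of the carriers are needed.

REMARK 3.2. The estimate can be made Fisher-consistent. Let $H=P_{\alpha,G}$, with $G$ not concentrated on a proper subspace, and let $(\alpha_1,G_1)$ be compatible with $H$ for $\delta=0$. Put $t=\alpha_1-\alpha$ and

$$W=\{t'x\ge0,\ y>\alpha'x\}\cup\{t'x<0,\ y<\alpha'x\}.$$

Then $H(W)=1/2$ and $P_{\alpha_1,G_1}(W)=\frac12+\frac12E_{G_1}\psi(|t'x|)$. By (3.1), $t\in C(G_1,\Delta)$. Hence $\alpha\in\mathscr A_0(H)$, and at such $H$ we may select $\alpha$ in place of the centroid. Equivariance and Theorem 3.2 are unaffected.

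REMARK 3.3. The result is stable under departures from uniformity. Suppose the known error density lies between $f_*>0$ and $\kappa f_*$ on its support. Take $\delta=0$, let $\mathscr W$ consist of all Borel sets, and multiply the hulls in (3.2) by $\kappa$. In the proof of Theorem 3.1, replace the threshold $1$ in (i) and (ii) by $\kappa$, and put $r_{ij}=s_j/(\kappa N_{ij})$. Lemma A.1(a) then yields an equivariant estimate with maximum bias at most $\kappa B(G_0,\Delta)$.

## 4. Finite samples

Let $d$ be the VC dimension of $\mathscr W$. We use the following standard form of the VC inequality [see Devroye and Lugosi (2001)]. There is a universal constant $c$ such that, with probability at least $1-\eta$, the empirical distribution of $k$ independent observations differs from their common law by at most $c\{(d+\log(1/\eta))/k\}^{1/2}$, uniformly on $\mathscr W$.

Put

$$\delta_n=c\{2(d+\log(1/\eta))/n\}^{1/2},\qquad \hat\alpha_n=T_{\delta_n}(H_n),$$

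where $H_n$ is the empirical distribution of the whole sample.

**THEOREM 4.1.** *Let $F_0$ be uniform on $[-1,1]$. Suppose that the sample consists of $k\ge(1-\varepsilon)n$ independent observations from $H_0$ and $n-k$ added points, which may depend arbitrarily on them. Then, on an event of probability at least $1-\eta$,*

$$\|\hat\alpha_n-\alpha_0\|\le B\big(G_0,\Delta+(p+1)\delta_n\big), \tag{4.1}$$

*provided that the right-hand side is finite. If $G_0(\lambda'x=0)=0$ for all $\lambda\ne0$, then for fixed $p,G_0,\varepsilon$ and $\eta$ the right-hand side equals $B(G_0,\Delta)+O(n^{-1/2})$.*

PROOF. Let $H^*$ be the empirical distribution of the $k$ good observations. Then $H^*\le(1+\Delta)H_n$ and $k\ge n/2$. By the VC inequality, $(\alpha_0,G_0)$ satisfies (3.1) for $H_n$ with probability at least $1-\eta$. Theorem 3.1 now gives (4.1), as in the proof of Theorem 3.2.

Under the additional assumption, each function $r\mapsto E\psi(r|\lambda'x|)$ is concave and increases from $0$ to $1$. Its inverse on $[0,1)$ is therefore convex. The supremum of these inverses over $\|\lambda\|=1$ is $B(G_0,\cdot)$, which is thus finite and convex, and hence locally Lipschitz on $(0,1)$. □

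## 5. A model at which the bound is not attained

For one carrier, the median of the slopes attains the bound at every symmetric unimodal error law. The next theorem shows that this property has no affine equivariant extension to two carriers, even spherical ones.

**THEOREM 5.1.** *Let $p=2$ and use the Euclidean norm. Let $G_0$ have density $e^{-\|x\|}/(2\pi)$, and let $F_0$ have density $e^{-|u|}/2$. Then*

$$\liminf_{\varepsilon\to0}\ \frac{\inf_T\beta(T,H_0,\varepsilon)}{B(G_0,\Delta)}\ \ge\ \frac4{9-3\sqrt3}=1.0515\ldots,$$

*where the infimum is over all regression and affine equivariant estimates.*

PROOF. We may take $\alpha_0=0$. Here $\psi(v)=1-e^{-v}$ for $v\ge0$, $E\|x\|=2$ and $E|x_1|=4/\pi$. Therefore

$$B(G_0,\Delta)=\frac\pi4\Delta\,(1+o(1)). \tag{5.1}$$

For $i=0,1,2$ and $s\ge0$, put

$$e_i=\left(\cos\frac{2\pi i}3,\ \sin\frac{2\pi i}3\right)',\qquad A_i=\exp\left(\frac s{\sqrt3}(2e_ie_i'-I)\right).$$

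Since $\det A_i=1$, the function

$$h_{i,s}(y,x)=\frac1{4\pi}\exp\big(-\|A_ix\|-|y-se_i'x|\big)$$

is a density. Under it, $(y-se_i'x,A_ix)$ has law $H_0$.

Let $\theta$ be the polar angle of $\operatorname{sign}(y)x$, and put $\theta_i=\theta-2\pi i/3$. Almost everywhere,

$$\frac{\partial}{\partial s}\log h_{i,s}\Big|_{s=0}=\|x\|\left(\cos\theta_i-\frac{\cos2\theta_i}{\sqrt3}\right).$$

For small $s$ we have $|\log h_{i,s}-\log h_{i,0}|\le2s\|x\|$, so dominated convergence applies to the difference quotients of $\max_ih_{i,s}$. Under $H_0$, the angle $\theta$ is uniform and independent of $\|x\|$. Lemma A.2 then gives

$$\int\max_ih_{i,s}=1+\frac{9-3\sqrt3}{\pi}\,s+o(s). \tag{5.2}$$

Fix $0<\gamma<1$ and take $s=\gamma\pi\Delta/(9-3\sqrt3)$. For small $\varepsilon$, the integral (5.2) is at most $1+\Delta$. Some $H$ therefore lies in the $\varepsilon$-neighborhoods of all three models. By equivariance,

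$$\beta(T,H_0,\varepsilon)\ge\max_i\|A_i^{-1}(T(H)-se_i)\|\ge e^{-s/\sqrt3}\max_i\|T(H)-se_i\|\ge s\,e^{-s/\sqrt3}.$$

The last step holds because $\sum_ie_i=0$, so that the average of $\|t-se_i\|^2$ is $\|t\|^2+s^2$. Divide by (5.1), let $\varepsilon\to0$, and then let $\gamma\to1$. □

## 6. A nonlinear fit for unknown errors

In this section $F_0$ is any continuous distribution with $F_0(0)=1/2$. For a function $f$ on $\mathbb R^p$, define

$$\rho(f)=E_{G_0}|\psi(f(x)-\alpha_0'x)|.$$

This is twice the probability that a good observation falls between the fitted and the true regression. For symmetric errors and $f(x)=t'x$, the inequality $\rho(f)\le\Delta$ says that $t-\alpha_0\in C(G_0,\Delta)$. Thus $\Delta$ is the Maronna–Yohai bound on the probability scale.

The construction uses the elemental fits of Section 5 of Maronna and Yohai (1993). Its updating rule is a form of probabilistic bisection [Horstein (1963)], analyzed as in Littlestone and Warmuth (1994). The idea that leaving the model can improve an optimal constant appears, for density estimation, in Bousquet, Kane and Moran (2019).

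### 6.1. Definition

Take a sample of size $2n$. Let $D$ be the set of coefficient vectors that fit exactly $p$ of the first $n$ observations, with linearly independent carriers. Put

$$\ell=p\log(en/p),\qquad \gamma=(\ell/n)^{1/2},$$

and assume $n\ge p$ and $\gamma\le1/2$. Note that $\log\#D\le\ell$.

Denote the remaining observations by $(y_k,x_k)$, $k=1,\dots,n$, and start with equal weights $w_1(\alpha)=1/\#D$. At step $k$, let $f_k(x)$ be the median of the values $\alpha'x$, $\alpha\in D$, with weights $w_k$. If the median is not unique, take the midpoint.

Put $s_k(\alpha,x)=\operatorname{sign}(\alpha'x-f_k(x))$ when this difference is nonzero. To the tied vectors $\alpha$, assign the common value in $[-1,1]$ for which

$$\sum_{\alpha\in D}w_k(\alpha)s_k(\alpha,x)=0. \tag{6.1}$$

Such a value exists because $f_k(x)$ is a median. Then set

$$g_k(\alpha)=\operatorname{sign}(y_k-f_k(x_k))\,s_k(\alpha,x_k),\qquad w_{k+1}(\alpha)=w_k(\alpha)(1+\gamma g_k(\alpha)).$$

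To predict at a new point $x$, report $f_k(x)$ with $k$ drawn uniformly from $1,\dots,n$. This procedure is regression, affine and scale equivariant, and it uses neither $\varepsilon$ nor $F_0$.

### 6.2. Error under contamination

**THEOREM 6.1.** *Let the $2n$ observations be independent with law $H\in\mathscr V_{H_0,\varepsilon}$, where $\varepsilon<1/2$. Assume that $F_0$ is continuous with median zero and that $G_0(\lambda'x=0)=0$ for all $\lambda\ne0$. Then, with probability at least $1-2\eta-e^{-n/8}$,*

$$\frac1n\sum_{k=1}^n\rho(f_k)\le\frac\varepsilon{1-\varepsilon}+11\left(\frac{\ell+\log(1/\eta)}n\right)^{1/2}.$$

PROOF. Write $\omega$ for the square root. Since $\rho\le1$, we may assume $\omega\le1/2$. Note also that $p\le\ell\le n/4$. Regard each observation as good, that is, drawn from $H_0$, independently with probability $1-\varepsilon$.

We first find a member of $D$ close to $\alpha_0$. By Hoeffding's inequality, the first half contains at least $p$ good observations, except with probability $e^{-n/8}$. Consider the polyhedron of all $\alpha$ such that

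$$(y-\alpha'x)\operatorname{sign}(y-\alpha_0'x)\ge0$$

at each of these good observations. It contains $\alpha_0$ and, almost surely, no line. It therefore has a vertex $\alpha^*$, and $\alpha^*\in D$. No good observation of the first half lies strictly between the hyperplanes of $\alpha_0$ and $\alpha^*$.

If the fit through $p$ specified observations has error $\rho$, each other observation is good and lies strictly between the two hyperplanes with probability at least $\rho/4$. Let $\rho^*$ be the error of $\alpha^*$. A union bound over the $p$-subsets shows that, except with probability $\eta$,

$$\rho^*\le\frac{4(\ell+\log(1/\eta))}{n-p}\le\frac83\,\omega. \tag{6.2}$$

Now condition on the first half. By (6.1) the total weight remains $1$, so $\prod_k(1+\gamma g_k(\alpha^*))\le\#D$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\frac1n\sum_kg_k(\alpha^*)\le\frac{\ell}{n\gamma}+\gamma=2\gamma. \tag{6.3}$$

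Put $a=\psi(f_k(x)-\alpha_0'x)$, $b=\psi((\alpha^*-\alpha_0)'x)$ and $s=s_k(\alpha^*,x)$. Since $\psi$ is nondecreasing, $(b-a)s=|b-a|$. For a good observation with carrier $x$, the conditional mean of $g_k(\alpha^*)$ is

$$-as=|b-a|-bs\ge|a|-2|b|.$$

A contaminating observation contributes at least $-1$. Therefore

$$E[g_k(\alpha^*)\mid\text{past}]\ge(1-\varepsilon)(\rho(f_k)-2\rho^*)-\varepsilon. \tag{6.4}$$

By the Hoeffding–Azuma inequality, except with probability $\eta$, the average of the left-hand sides of (6.4) exceeds the average in (6.3) by at most $\{2\log(1/\eta)/n\}^{1/2}$. Using $1-\varepsilon\ge1/2$ and (6.2), we obtain

$$\frac1n\sum_k\rho(f_k)\le\Delta+2\rho^*+4\gamma+2\left(\frac{2\log(1/\eta)}n\right)^{1/2}\le\Delta+\left(\frac{16}3+\sqrt{24}\right)\omega\le\Delta+11\omega.\qquad\square$$

REMARK 6.1. The constant $\Delta$ cannot be lowered in general. For symmetric unimodal errors, $\psi$ is subadditive on $[0,\infty)$. Hence any fit, randomized or not, has expected error at least $\frac12E\psi(2|t'x|)$ at one of the two models in Lemma 2.1. For uniform errors, bounded carriers and small $\varepsilon$, this equals $\Delta$ when $t$ is on the boundary of $C(G_0,\Delta)$.

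## APPENDIX

**LEMMA A.1.** *Let $F_0$ have a symmetric density that is supported on $[-1,1]$ and lies there between $f_*>0$ and $\kappa f_*$. Let $\mu$ be a probability vector of length $m$, and let $q_{ij},r_{ij}\ge0$ satisfy*

$$\sum_iq_{ij}=1,\qquad q_{ij}r_{ij}\le\mu_i/\kappa.$$

*For real numbers $a_1,\dots,a_m$, put*

$$\pi_i=\mu_i+\sum_j\mu_jq_{ij}\,\psi(r_{ij}|a_i-a_j|).$$

(a) *There are disjoint intervals $V_i$, depending measurably on $(a_1,\dots,a_m)$, such that $P(a_i+u\in V_i)=\pi_i$ for all $i$.*

(b) *Let $F_0$ be uniform, $\kappa=1$, $m\le p+1$ and $a_i=\alpha_i'x$. Then each set $W_i=\{(y,x):y\in V_i\}$ is a Boolean combination of at most $L(p)$ half-spaces, where $L(p)$ depends only on $p$.*

PROOF. Relabel so that $a_1\le\dots\le a_m$, breaking ties by the original index. We first show that every block $S=\{l,\dots,k\}$ satisfies

$$\sum_{i\in S}\pi_i\le1+f_*(a_k-a_l). \tag{A.1}$$

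The terms $\mu_i$ contribute $\mu(S)$. Since $\psi\le1$ and $\sum_iq_{ij}=1$, the terms with $j\notin S$ contribute at most $1-\mu(S)$. Since $\psi(v)\le2\kappa f_*v$ for $v\ge0$, the terms with $j\in S$ contribute at most

$$2f_*\sum_{i,j\in S}\mu_i\mu_j|a_i-a_j|=4f_*\sum_{h=l}^{k-1}(a_{h+1}-a_h)\Big(\sum_{i=l}^h\mu_i\Big)\Big(\sum_{j=h+1}^k\mu_j\Big)\le f_*(a_k-a_l).$$

This proves (A.1).

Now define

$$v_k=\max_{l\le k}\Big\{\sum_{i=l}^k\pi_i-f_*(a_k-a_l)\Big\}.$$

Then $\pi_k\le v_k\le1$ by (A.1), and for $k\ge2$,

$$v_k-\pi_k\ge v_{k-1}-f_*(a_k-a_{k-1}). \tag{A.2}$$

Let $Q:[0,1]\to[-1,1]$ be the quantile function of $F_0$, and put

$$V_k=\big(a_k+Q(v_k-\pi_k),\ a_k+Q(v_k)\big].$$

Clearly $P(a_k+u\in V_k)=\pi_k$. The function $Q$ is increasing with Lipschitz constant $1/f_*$, so (A.2) gives

$$a_k+Q(v_k-\pi_k)\ge a_{k-1}+Q(v_{k-1}).$$

The intervals are therefore disjoint, which proves (a).

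In (b), $Q(v)=2v-1$. Partition $\mathbb R^p$ according to the signs of the affine functions $a_i-a_j$ and $r_{ij}(a_i-a_j)-1$. The number of pieces is bounded in terms of $p$. On each piece, the order of the $a_i$ is fixed and every $\pi_i$ is affine in $x$. Each endpoint of $V_k$ is then a maximum of at most $m$ affine functions, and (b) follows. □

**LEMMA A.2.** *If $\theta$ is uniform on $[0,2\pi)$ and $\theta_i=\theta-2\pi i/3$, then*

$$E\max_{i=0,1,2}\left(\cos\theta_i-\frac{\cos2\theta_i}{\sqrt3}\right)=\frac{9-3\sqrt3}{2\pi}.$$

PROOF. By symmetry, it suffices to average over $0\le\theta\le\pi/3$. The expression being maximized is a concave quadratic in $\cos\theta_i$ with vertex $\sqrt3/4$. The maximum is therefore attained at the cosine closest to $\sqrt3/4$.

On this range, $\cos\theta_2\le-\frac12\le\cos\theta_1\le\frac12\le\cos\theta_0$, so the index $2$ can be discarded. Moreover,

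$$\cos\theta_0+\cos\theta_1=\cos(\pi/3-\theta).$$

The maximizing index is thus $0$ for $\theta\le\pi/6$ and $1$ for $\theta\ge\pi/6$. The expectation equals

$$\frac3\pi\left(\int_0^{\pi/6}+\int_{\pi/3}^{\pi/2}\right)\left(\cos v-\frac{\cos2v}{\sqrt3}\right)dv=\frac3\pi\cdot\frac{3-\sqrt3}2.\qquad\square$$
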